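# Sharp bounds for expert advice with switching costs and account-opening charges

Claude

*Autonomous unpublished manuscript*

## Abstract

Burch's thesis proposal bounds the cost of predicting from expert advice when a change of expert costs $d$. It motivates the problem by the fee for opening a savings account. Such a fee may be due at every switch, or only once per expert. This paper shows how far the bound can be improved under each reading, against an oblivious adversary.

Take $n$ experts with 0/1 losses and a known bound $m$ on the best expert's loss. When every switch is charged, we find the exact minimax cost for all $n$, $m$, and $d$. When each expert is charged once, the minimax cost exceeds that of the charge-free game by between $d(\ln n-1)$ and $2d(\ln n+1)$, however large $m$ is.

We then study one-time charges with unknown $m$, losses in $[0,1]$, and large $n$. If we keep the coefficient of $m$ that Hedge achieves with parameter $\beta$, the best coefficient of $\ln n$ is $1/(1-\beta)+\gamma d$, where $1\le\gamma\le2$. We prove that $\gamma\to1$ as $(1+d)(1-\beta)\to0$, but that $\gamma\ge1.05$ for some other parameters. The upper bounds for one-time charges are existence proofs.

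## 1 Motivation

A saver decides each month which of $n$ banks should hold her money, and afterward learns how every bank performed. Opening an account costs $d$. How much must these fees add to her losses?

Burch [Bur99, Section 3.2] models the fee as a cost for each switch. In that model the fees grow with the loss of the best expert. But a saver can keep an old account and return to it for free. This might seem to help little when there are many banks, since the leader can keep changing to one she has never used.

We find that the two models behave very differently. Switching costs multiply the regret. Opening charges add $\Theta(d\ln n)$ to the exact minimax cost, no matter how noisy the data. For small learning rates the added term is $(1+o(1))\,d\ln n$, which is also the price when some expert is perfect.

This term is usually much smaller than the regret itself, so bounds that are tight only up to a constant factor cannot detect it. Our lower bound must extract the fees without giving up any of the loss that an optimal adversary inflicts. Likewise, our upper bounds must avoid fees without giving up any of the optimal loss guarantee.

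## 2 Background

### 2.1 Problem statement

There are $n\ge2$ experts. In round $t$ the algorithm follows one of them, sees a loss vector $\ell_t\in[0,1]^n$, and incurs that expert's loss. An expert is *hit* when its loss is 1. The loss sequence is finite and fixed in advance, and the algorithm does not know its length. The algorithm's *cost* is its loss plus one of two kinds of fee.

- With *switching costs*, it pays $d$ whenever its expert differs from that of the previous round.
- With *opening charges*, it pays $d$ the first time it follows each expert, including the first. We let it open accounts early, which can only overstate its cost.

For an integer $m\ge0$, call a 0/1 sequence *legal* if some expert has total loss at most $m$. Let $V_{sw}(n,m,d)$ and $V_{open}(n,m,d)$ be the best worst-case expected costs on legal sequences, over randomized algorithms knowing $n$, $m$, and $d$. Write $V(n,m)$ for their common value at $d=0$.

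### 2.2 Previous work

Hedge follows each expert with probability proportional to $\beta$ raised to that expert's past loss, where $0<\beta<1$. If the best expert loses $m$, then [FS97]

$$\mathbf E[loss]\le c_\beta\,m+\frac{\ln n}{1-\beta},\qquad c_\beta=\frac{\ln 1/\beta}{1-\beta}.\tag{1}$$

These coefficients are optimal [Vov95, FS97]. Abernethy, Warmuth, and Yellin determine $V(n,m)$ exactly by random playout [AWY08].

With switching costs, Burch observes that the optimum for $m=0$ is $(1+d)(H_n-1)$, where $H_n$ is the $n$th harmonic number. His Theorem 4 states that Hedge achieves

$$\mathbf E[cost]\le\frac{1+d\ln1/\beta}{1-\beta}\left(m\ln\frac1\beta+\ln n\right).\tag{2}$$

Later work shows that the regret over $T$ rounds has order $\sqrt{dT\log n}$ for $d\ge1$ and large $T$ [KV05, GVW10, AT18]. Continuum limits are studied in [Con26].

The closest work on opening charges is [Few26], which asks how many distinct experts are needed for near-optimal regret. Shi, Lin, and Jiao study bandits with free switching among a few held arms [SLJ22]. We know of no earlier result that locates the price of opening charges relative to $V(n,m)$ or to the coefficients in (1).

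Several ideas below are borrowed. Section 3.1 extends the playout method of [AWY08]. Passing to a stochastic adversary is standard [AABR09]. Bhaskara *et al* use the better of two samples to cancel an algorithm's instability [BGI+23], and Lemma 4 uses it to pay fees. Section 3.4 uses random thresholds as in on-line covering [BN09], correlated sampling [KT02, GVW10], and the two-particle criterion for a law of large numbers [Szn91].

## 3 Results

### 3.1 Switching costs

Put $s=1+d$ and $\theta=d/s$. A *gap* is a random variable that is 0 with probability $\theta$ and is otherwise exponential with mean $s$. For each expert $i$, independently draw one exponential of mean $s$ and a sequence of independent gaps. For $k\ge1$, let the *lifetime* $Y_i(k)$ be the exponential plus the first $k-1$ gaps. Set $Y_i(0)=0$.

An expert that has lost $L_i$ has $k_i=\max(m+1-L_i,0)$ *lives*, and it is *dead* if $k_i=0$. For a vector of lives $k\ne0$, define

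$$F(k)=\mathbf E\Big[\max_iY_i(k_i)\Big],\qquad p_i(k)=\Pr[\,i\text{ attains this maximum}\,].$$

**Algorithm Last-Survivor:** *Follow expert $i$ with probability $p_i(k)$. Between rounds, switch with the least probability that maintains this distribution.*

**Theorem 1** *For 0/1 losses and all $n$, $m$, and $d\ge0$, Last-Survivor is minimax optimal, and*

$$V_{sw}(n,m,d)=\mathbf E\Big[\max_{i\le n}Y_i(m+1)\Big]-(1+d).$$

**Remark.** The case $m=0$ is Burch's, and the case $d=0$ is that of [AWY08]. A gap has mean 1 and variance $1+2d$. So for fixed $n$ and $m\to\infty$, switching costs multiply the minimax regret by $\sqrt{1+2d}$.

**Proof.** We first show that if $k_i\ge1$ and $k\ne e_i$, then

$$F(k)-s\,p_i(k)=F(k-e_i)-d\,p_i(k-e_i).\tag{3}$$

Let $f(a)=\mathbf E[\max(a,\max_{j\ne i}Y_j(k_j))]$, so that $p_i(k)=\mathbf E[f'(Y_i(k_i))]$. For an exponential $\xi$ of mean $s$, integration by parts gives

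$$\mathbf E[f(a+\xi)-sf'(a+\xi)]=f(a).\tag{4}$$

Thus the left side of (3) is the expectation of $f$ at a sum of $k_i-1$ gaps. If $k_i=1$, this is $F(k-e_i)$, and $p_i(k-e_i)=0$. Otherwise, conditioning on whether the last gap is zero gives

$$\theta\big(F(k-e_i)-s\,p_i(k-e_i)\big)+(1-\theta)F(k-e_i),$$

which is the right side of (3).

*Upper bound.* Suppose a round hits the set $S$ of live experts. Each $p_i$ is nondecreasing in $k_i$ and nonincreasing in the other coordinates. So the probability of a switch is at most $\sum_{i\in S}(p_i(k)-p_i(k-e_i))$. By (3), the expected loss plus the expected cost of this switch is at most

$$\sum_{i\in S}\big(F(k)-F(k-e_i)\big)\le F(k)-F(k-\mathbf 1_S).$$

This inequality holds for each outcome of the lifetimes, since only the longest lifetime contributes on the left. Summing over rounds gives the upper bound, because $F\ge s$ while any expert lives.

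*Lower bound.* The adversary works in steps, and at most one live expert is *hot*. Initially none is.

- If none is hot, the adversary hits a uniformly random live expert.
- If $i$ is hot, the adversary hits $i$ with probability $\theta$ and otherwise hits no live expert.

An expert is hot in the next step exactly when it was just hit and survived. Dead experts are hit in every round, and each step ends with $\lceil d\rceil$ extra rounds hitting only them. The steps continue while at least two experts live, which takes a bounded number of steps.

Let $U=F(k)-s$ if no expert is hot. If $i$ is hot, let

$$U=F(k)-s-d\,p_i(k)+d\cdot\mathbf 1[\text{the algorithm is at }i].$$

Suppose the algorithm follows $j$ in the first round of a step, and the live expert $i$ is hit. If $j=i$ or $j$ is dead, the algorithm loses 1. It then either pays $d$ more during the step or ends the step at a hot expert. So by (3), the loss and later fees of the step, plus the new $U$, total at least

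$$F(k)-s-s\,p_i(k)+s\cdot\mathbf 1[j=i\text{ or }j\text{ is dead}].$$

If no expert was hot, averaging over $i$ gives at least $F(k)-s$. If $i$ was hot, averaging over the adversary's coin gives at least $F(k)-s-d\,p_i(k)+d\cdot\mathbf 1[j=i]$, and leaving $i$ just before the step costs $d$. In both cases the expected cost of the step covers the expected decrease in $U$.

When one expert $i$ remains, it is not hot, and $U=k_i-1$. The adversary collects this amount by hitting everyone $k_i-1$ times. ■

**Corollary 2** *For every $\beta$ and $d$, the leading factor in (2) can be replaced by $\frac1{1-\beta}+d$. No algorithm achieves a smaller factor for all $n$ and $m$. Indeed, along a sequence with $m\to\infty$ and $\ln n=\Theta(m)$,*

$$V_{sw}(n,m,d)\ge\Big(\frac1{1-\beta}+d\Big)\Big(m\ln\frac1\beta+\ln n\Big)-o(\ln n).\tag{5}$$

**Proof.** On 0/1 losses, Hedge need switch only with probability $1-\beta$ times its expected loss in the round, so (1) gives the stated factor. General losses can be rounded independently at random to 0 or 1. This preserves the algorithm's expected loss and does not increase the best expert's.

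For (5), let $1/\lambda=\frac1{1-\beta}+d$. The moment generating function of a gap at $\lambda$ is $(1-d\lambda)/(1-s\lambda)=1/\beta$. Let $u$ be its logarithmic derivative there. By Cramér's theorem, $m$ gaps sum to at least $um$ with probability

$$P_m=\exp\big(-m(\lambda u-\ln1/\beta)+o(m)\big),$$

and the rate $\lambda u-\ln 1/\beta$ is positive. For $n=\lceil m/P_m\rceil$, Theorem 1 gives $V_{sw}\ge um(1-e^{-m})-s$. This is (5). ■

### 3.2 Opening charges

**Theorem 3** *For 0/1 losses and all $n$, $m$, and $d>0$,*

$$d(\ln n-1)\le V_{open}(n,m,d)-V(n,m)\le2d(\ln n+1).$$

**Remark.** The adversary below grants an expert a reprieve whenever its chance of finishing best, judged from its own losses, reaches a new high. The eventual winner collects about $d\ln n$ in reprieves. Yet at no moment is any expert's expected future reprieve worth more than the fee.

**Proof of the lower bound.** Give each expert an independent rate-1 Poisson process $N_i$, running on a private clock $u$. Let $\Gamma_i$ be its $(m+1)$st point, and let $G$ be the distribution function of $\Gamma_i$. By Theorem 1, $V(n,m)=\mathbf E[\max_i\Gamma_i]-1$. Define

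$$Z_i(u)=\mathbf E\big[nG(\Gamma_i)^{n-1}\mid N_i\text{ on }[0,u]\big],\qquad R_i(u)=\ln\sup_{v\le u}Z_i(v).$$

The martingale $Z_i$ starts at 1 and lies in $[0,n]$. It is continuous between points of $N_i$. At a point it can only jump down, since $G$ is increasing. Hence $R_i$ is continuous.

Let clock $i$ read $u$ at real time $t=u+d\,R_i(u)$, and write $u_i(t)$ for the inverse function. Each $u_i(t)$ is a bounded stopping time for $N_i$. By optional sampling and independence, both $N_i(u_i(t))-u_i(t)$ and $Z_i(u_i(t))$ are martingales in the joint real-time filtration. Almost surely, no two points occur at the same real time.

The last expert dies at real time $\Theta=\max_i(\Gamma_i+d\,R_i(\Gamma_i))$. The loss sequence has one round for each point before $\Theta$, hitting only the owner of that point. A final all-zero round follows. This sequence is legal.

Fix the algorithm's coins. Let $I(t)$ be the expert it chooses after seeing the points before time $t$. Its loss is at least one less than the number of points at times $t\le\Theta$ owned by $I(t)$. Since $I$ is predictable,

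$$\mathbf E[loss]+1\ge\mathbf E\sum_i\int_0^\Theta\mathbf 1[I(t)=i]\,\mathrm du_i(t)=\mathbf E[\Theta]-d\cdot\mathbf E\sum_i\int_0^\Theta\mathbf 1[I(t)=i]\,\mathrm dR_i(u_i(t)).$$

Condition on the history at the moment account $i$ is opened. By the maximal inequality for nonnegative martingales, $R_i$ later grows by more than $a$ with probability at most $e^{-a}$. Its expected growth is therefore at most 1. So the subtracted term is at most the expected fees, and $\mathbf E[cost]\ge\mathbf E[\Theta]-1$.

Finally, let $j$ maximize $\Gamma_j$. Then $G(\Gamma_j)$ is the largest of $n$ uniform variables, so $\mathbf E[\ln G(\Gamma_j)]=-1/n$. Since $R_j(\Gamma_j)\ge\ln(nG(\Gamma_j)^{n-1})$, we get

$$\mathbf E[\Theta]\ge\mathbf E\big[\max_i\Gamma_i\big]+d(\ln n-1).\qquad■$$

For all our upper bounds on opening charges, it suffices to meet the bound in expectation against each *known distribution* on 0/1 sequences of a fixed length $T$. The game of length $T$ is finite, so the minimax theorem then gives one algorithm meeting the bound on every sequence of that length. Padding with zeros covers shorter sequences. To remove $T$, take a subsequence along which the probability of every finite action sequence, under every finite loss history, converges.

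Given such a distribution, let $\mathbf E_t$ denote expectation conditional on the losses before round $t$. Put $\mu_t=\mathbf E_t[\ell_t]$ and $M_i=\sum_t\mu_{t,i}$. The algorithm knows $\mu_t$ before choosing, and its expected loss is unchanged if we charge it $\mu_t$ in place of $\ell_t$.

**Lemma 4** *Against a known distribution, some strategy has expected cost at most $\mathbf E[\min_iM_i]+2d(\ln n+1)$.*

**Proof.** Accumulate each $\mu_t$ continuously over a unit of time. Let $q_i$ be the distribution proportional to $\exp(-M_i/(2d))$, using the totals accumulated so far. Run two independent Markov chains, started uniformly, that jump from $i$ to $j$ at rate $q_j(\mu_i-\mu_j)_+/(2d)$. Each has distribution $q$ at all times, because $\dot q_j=q_j(q\cdot\mu-\mu_j)/(2d)$. In each round, open every expert the chains visit and follow the one with least $\mu_{t,i}$.

Let $g=\sum_{i,j}q_iq_j(\mu_i-\mu_j)_+$. The two chains together incur fees at expected rate at most $g$. The better of their positions has expected loss $q\cdot\mu-g$. So, apart from the initial $2d$, the expected cost given the $\mu_t$ is at most

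$$\int q\cdot\mu=-2d\ln\Big(\frac1n\sum_ie^{-M_i/(2d)}\Big)\le\min_iM_i+2d\ln n.\qquad■$$

**Proof of the upper bound in Theorem 3.** It remains to show that $\mathbf E[\min_iM_i]\le V(n,m)$ for any distribution on legal sequences. Let $A_i$ be the running total of $\mu_{t,i}$, frozen after the round in which $i$ dies. Let $\Phi$ be the expectation of $\max_i(A_i+Y_i(k_i))$ over fresh lifetimes with $d=0$.

In each round, first add $\mu_{t,i}$ to each live $A_i$. Let $p_i$ be the probability that $i$ now attains the maximum. By convexity, $\Phi$ has increased by at most $\sum_{i\text{ live}}p_i\mu_{t,i}$.

Now apply the hits. By (4) with $s=1$, removing one life from $i$ alone lowers $\Phi$ by $p_i$. As in Theorem 1, simultaneous hits lower it by at least $\sum_{i\text{ live}}p_i\ell_{t,i}$.

Hence $\Phi$ is a supermartingale. It starts at $V(n,m)+1$. It ends at no less than $\min_iM_i+1$, because some expert survives. ■

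### 3.3 The coefficient of $\ln n$

Now let $m$ be unknown and let losses lie in $[0,1]$. For $d>0$, define $\gamma(\beta,d)$ as the infimum of those $\gamma$ such that, for all large $n$, some algorithm paying opening charges has

$$\mathbf E[cost]\le c_\beta\,m+\Big(\frac1{1-\beta}+\gamma d\Big)\ln n$$

on every sequence. Here $m$ is the loss of the best expert on that sequence.

**Theorem 5**

*(a) For all $\beta$ and $d$, we have $1\le\gamma(\beta,d)\le2$.*

*(b) As $(1+d)(1-\beta)\to0$, we have $\gamma(\beta,d)\to1$.*

*(c) There is a $\beta_0<1$ such that $\gamma(\beta,d)\ge1.05$ whenever $\beta\ge\beta_0$ and $d$ is a multiple of 4 with $d(1-\beta)\ge100$.*

**Remark.** For a fixed fee and $\beta\to1$, part (b) says that the optimal guarantee is (1) plus $(1+o(1))\,d\ln n$. Part (c) shows that this fails if the fee is large compared with $1/(1-\beta)$. We prove (b) in Section 3.4.

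**Proof of (a).** For the lower bound, combine Theorem 3 with the case $d=0$ of (5).

For the upper bound, random rounding lets us assume 0/1 losses. Against a known distribution, $\beta^{L_i}e^{(1-\beta)M_i}$ is a supermartingale for each $i$, where $L_i$ and $M_i$ are running totals. Summing over $i$ and applying Jensen's inequality gives

$$\mathbf E\Big[\max_i\big((1-\beta)M_i-L_i\ln1/\beta\big)\Big]\le\ln n.$$

Thus $\mathbf E[\min_iM_i]\le c_\beta\mathbf E[m]+(\ln n)/(1-\beta)$, and Lemma 4 applies. ■

**Proof of (c).** Fix a small constant $q>0$ and measure costs in units of $d$. All experts start *active*. Each of $N$ stages has two parts.

1. Each active expert is independently *lucky* with probability $2q$. All experts but the lucky ones are hit for $d/4$ rounds.
2. Each active expert independently becomes permanently inactive with probability $q$. All inactive experts are then hit for $d$ rounds.

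Let $k$ count the active experts with open accounts. Define amortized cost as cost minus the increase in $\frac34(k-1)_+$. Its total is at most the true cost. An opening has amortized cost at least $1/4$, and exactly 1 when $k=0$.

Suppose a stage starts with $k\ge1$. Part 1 has amortized cost at least $1/4$ unless one of these $k$ experts is lucky, so its expectation is at least $(1-2qk)/4$. Say part 2 reduces the count from $k'\ge k$ to $k''$. If $k''=0$, the algorithm must then pay at least 1. So part 2 has amortized cost at least

$$\tfrac34(k'-k'')+\tfrac14\mathbf 1[k''=0].$$

The expectation of this is at least $q$, and also at least $3qk/4$. The stage therefore has expected amortized cost at least $1/4+q/2$. A stage starting with $k=0$ has amortized cost at least 1. Hence $\mathbf E[cost]\ge N(1/4+q/2)$.

A given expert stays active throughout and is lucky at least $\frac52qN$ times with probability $e^{-rN-o(N)}$, where

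$$r=q\big(1+\tfrac52\ln\tfrac54-\tfrac12\big)+O(q^2)<1.06\,q.$$

With $n=\lceil Ne^{1.06qN}\rceil$, such an expert exists with probability $1-o(1)$. So $\mathbf E[m]\le N(1/4-5q/8)+o(N)$.

Choose $\beta_0$ so that $c_\beta\le1+q/250$ for $\beta\ge\beta_0$. Then $\mathbf E[cost-c_\beta m]\ge1.124\,qN-o(N)$, which exceeds $1.06\ln n$ for large $N$. Restoring units gives $\gamma\ge1.06-1/(d(1-\beta))\ge1.05$. ■

### 3.4 Following Hedge with few accounts

Fix a known distribution on 0/1 sequences. Let $x_t$ be the distribution that Hedge uses in round $t$ with parameter $1-\varepsilon$, where $\varepsilon\le1/4$. Define

$$\hat\ell_t=x_t\cdot\ell_t,\qquad\hat\mu_t=x_t\cdot\mu_t,\qquad g_t=\sum_{i,j}x_{t,i}x_{t,j}(\mu_{t,i}-\mu_{t,j})_+.$$

The *duration* and the *waste* of round $t$ are

$$\tau_t=\varepsilon^2\hat\mu_t,\qquad w_t=\varepsilon g_t+\varepsilon^2\mathbf E_t[\hat\ell_t^2].$$

Both are known before the round. Let $\tau$ and $w$ be their totals. Waste measures what the adversary gives away through predictable or correlated losses.

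**Lemma 6** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/4]$ there is a $K$ such that, for $\varepsilon\le1/K$ and any $n$ and known distribution, some strategy has*

$$\mathbf E[loss]\le\mathbf E\sum_t(\hat\mu_t-\delta g_t),\qquad\mathbf E[accounts]\le\frac{1+C\delta}2\,\mathbf E[\tau]+K(1+\mathbf E[w]).$$

**Remark.** We open each expert with probability roughly equal to its record Hedge probability. When waste is small, the log-probabilities behave like independent Brownian motions. The resulting accounts then turn out to be just enough to match Hedge.

**Proof.** Assume $\varepsilon\le\delta$. A round multiplies $x_i$ by $1+r_i$, where $r_i=\varepsilon(\hat\ell-\ell_i)/(1-\varepsilon\hat\ell)\ge-\varepsilon$. Write $r_i=\varepsilon(\hat\ell-\ell_i)+\varepsilon\hat\ell r_i$, and note that

$$\sum_ix_i|\hat\mu-\mu_i|\le2g,\qquad\sum_ix_i|\hat\ell-\ell_i|=2\sum_ix_i(\hat\ell-\ell_i)^2=2\hat\ell(1-\hat\ell).$$

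Since $(1-\varepsilon\hat\ell)^2\ge1-\hat\ell$, these give

$$\sum_ix_i\big|\mathbf E_t[r_i]\big|\le2w_t,\qquad\sum_ix_i\mathbf E_t[r_i^2]\le\tau_t.\tag{6}$$

*Step 1: records.* Let $y_{t,i}=\max_{t'\le t}x_{t',i}$, and consider

$$\sum_i\Big(y_i+\frac1\delta x_i^{1+\delta}y_i^{-\delta}\Big).$$

This starts at $1+1/\delta$. Each term is minimized over $y_i$ at $y_i=x_i$, so updating a record cannot increase it. Taylor's theorem gives

$$(1+r)^{1+\delta}\le1+(1+\delta)r+\frac{\delta(1+\delta)}{2(1-\varepsilon)}r^2\qquad(r\ge-\varepsilon).$$

Using $x_i\le y_i$ and (6), we obtain

$$\mathbf E\sum_iy_{T,i}\le\frac{1+\delta}{2(1-\varepsilon)}\mathbf E[\tau]+\Big(1+\frac1\delta\Big)(1+2\mathbf E[w]).\tag{7}$$

*Step 2: dartboards.* A *dartboard* is an infinite sequence of independent uniform pairs $(i,a)\in\{1,\dots,n\}\times[0,1]$. Its sample in round $t$ is the expert of the first pair with $a\le x_{t,i}$. Given the losses, this sample has distribution $x_t$.

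Let $J$ be an interval of rounds such that whether $t\in J$ is known before round $t$. We claim that

$$\mathbf E[\text{distinct samples in }J]\le10\Pr[J\ne\emptyset]+80\,\mathbf E\sum_{t\in J}(\tau_t+w_t).\tag{8}$$

Divide $J$ into epochs. Let $\overline x_i$ and $\underline x_i$ be the largest and smallest values of $x_i$ so far in the epoch, and put

$$\Psi=\sum_i\left(\frac{(\overline x_i-x_i)^2}{\overline x_i}+\frac{(x_i-\underline x_i)^2}{x_i}\right).$$

When a new $x_t$ would make $\Psi\ge1/2$, start a new epoch at $t$, resetting $\Psi$ to 0.

Within an epoch, $\sum_i\overline x_i<5/2$ and $\sum_i\underline x_i>1/4$. Every sample comes from a dart under $\overline x$ that appears no later than the first dart under $\underline x$. So an epoch has at most 10 distinct samples in expectation.

The $i$th term of $\Psi$ has derivative at most 2 in absolute value at the current $x_i$. Its second derivative is at most $8/x_i$ throughout the update. Updating the extremes cannot increase it. By (6), $\Psi$ grows by at most $4(w_t+\tau_t)$ per round in expectation. Each reset removes at least $1/2$, and (8) follows.

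*Step 3: the strategy.* Step 4 will choose constants $h$ and $B$ depending only on $\delta$. Put $\zeta=1/(1+2e^h)$ and $\chi(\lambda)=\lambda(1+\ln1/\lambda)$.

Round $t$ lies in *window* $k$ if $\lfloor\sum_{t'<t}\tau_{t'}\rfloor=k$. A window has total duration at most 2, and at most $1+\tau$ windows are nonempty.

For a round $t$ in window $k\ge B$, let $t_0$ and $t_1$ be the first rounds of windows $k-B$ and $k$. Define the local record $z_{t,i}=\max_{t_0\le t'\le t}x_{t',i}$, which is at most $y_{t,i}$. Expert $i$ is *shallow* if $z_{t,i}<e^hx_{t,i}$. The round is *regular* if both of the following hold.

- (R1) For all $\lambda\in[\zeta,1]$, we have $\sum_i\min\big(x_{t,i},\,(1+\delta)\lambda z_{t,i}\big)\ge\chi(\lambda)$.
- (R2) The sum of $z_{t_1,i}$, over experts shallow in all of rounds $t_1,\dots,t$, is at least $\ln1/\delta$.

All rounds in the first $B$ windows count as irregular.

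**Algorithm Record-Threshold:** *Draw independent mean-1 exponentials $\xi_i$ and three independent dartboards. In round $t$, open every expert with $\xi_i\le(1+\delta)y_{t,i}$. Open the first dartboard's sample if the current window has had an irregular round (including this one), or if no shallow expert has $\xi_i\le(1+\delta)z_{t,i}$. With probability $\delta$, decided at the outset, also open all samples of the other two dartboards. Follow the open expert with least $\mu_{t,i}$.*

Condition on the losses and ignore the last two dartboards for now. Take any set $A$ of experts, and let $b=1-\sum_{i\in A}x_{t,i}$. We claim that $A$ has no open expert in round $t$ with probability at most $b$. If the round is irregular, the first dartboard ensures this.

Suppose the round is regular, and let $P=\{i:\xi_i\le(1+\delta)z_{t,i}\}$. With $\lambda=\max(b,\zeta)$, condition (R1) gives $\chi(\lambda)\le\lambda+(1+\delta)\lambda\sum_{i\in A}z_{t,i}$. Hence

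$$\Pr[P\cap A=\emptyset]=\exp\Big(-(1+\delta)\sum_{i\in A}z_{t,i}\Big)\le\max(b,\zeta).$$

This proves the claim when $b\ge\zeta$. When $b<\zeta$, note that missing $A$ also requires either a shallow member of $P$ outside $A$ or a dartboard sample outside $A$. That event is independent of $P\cap A$ and has probability at most $2e^hb+b$. The product $\zeta(2e^h+1)b$ equals $b$, as claimed.

Apply the claim to $A=\{i:\mu_{t,i}\le a\}$ and integrate over $a\in[0,1]$. The expected loss is at most $\hat\mu_t$. When the other two dartboards are in use, it is at most $\hat\mu_t-g_t$. This proves the loss bound.

*Step 4: irregular windows are rare.* We show that, for some $K'$ depending only on $\delta$ and all small enough $\varepsilon$,

$$\mathbf E[\text{windows containing an irregular round}]\le\delta\,\mathbf E[\tau]+K'(1+\mathbf E[w]).\tag{9}$$

For a window $k\ge B$, its *stretch* runs from $t_0$ until duration $B+1$ has elapsed. Let $X_i$ be the path $\ln(x_{t,i}/x_{t_0,i})$, as a linearly interpolated function of elapsed duration. (In a round of duration zero, almost surely no one is hit.) If the stretch is completed, let $\nu$ be the measure on $C[0,B+1]$ giving mass $x_{t_0,i}$ to $X_i$. The rounds of window $k$ have elapsed duration in $[B-1,B+1]$.

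Let $\mathbb W$ be the law of Brownian motion with drift $-1/2$. We first find a weak neighborhood $\mathcal U$ of $\mathbb W$ such that $\nu\in\mathcal U$ makes the whole window regular.

Write $X^*_u=\max_{v\le u}X_v$ and $D_u=X^*_u-X_u$. Weighting $\mathbb W$ by $e^{X_u}$ changes the drift on $[0,u]$ to $+1/2$. Under this law, time reversal shows that $D_u$ is distributed as the maximum on $[0,u]$ of a Brownian motion with drift $-1/2$. So $D_u$ converges in law to a mean-1 exponential as $u\to\infty$. Therefore

$$\int\min\big(e^{X_u},\lambda e^{X_u^*}\big)\,\mathrm d\mathbb W\longrightarrow\int_0^\infty\min(1,\lambda e^a)\,e^{-a}\,\mathrm da=\chi(\lambda).\tag{10}$$

By monotonicity in $\lambda$, the convergence is uniform on $[\zeta,1]$.

Similarly, $\int e^{X_u^*}\mathbf 1[D_u<h/2]\,\mathrm d\mathbb W\to h/2$. Let $\pi_h$ be the $\mathbb W$-probability of oscillating by less than $h/2$ over a time interval of length 2. Choose $h$ so that $\pi_hh/2>\ln1/\delta$. By the Markov property, for large $B$,

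$$\int e^{X^*_{B-1}}\,\mathbf 1\Big[\max_{B-1\le u\le B+1}D_u<h\Big]\,\mathrm d\mathbb W>\ln\frac1\delta.\tag{11}$$

The function $\chi$ is strictly increasing on $(0,1]$. So by (10) we can also take the integer $B$ large enough that

$$\int\min\big(e^{X_u},(1+\delta)\lambda e^{X_u^*}\big)\,\mathrm d\mathbb W>\chi(\lambda)\tag{12}$$

for all $u\in[B-1,B+1]$ and $\lambda\in[\zeta,1/(1+\delta)]$.

The integrands in (11) and (12) are nonnegative and jointly lower semicontinuous in the path and the parameters. The parameters range over a compact set. Hence both inequalities hold for every measure in some weak neighborhood $\mathcal U$ of $\mathbb W$. For $\nu\in\mathcal U$, (11) gives (R2) and (12) gives (R1), since (R1) is automatic for $\lambda\ge1/(1+\delta)$.

Next we claim that there is a $\kappa>0$ such that, for $\varepsilon\le\kappa$ and given any history before $t_0$,

$$\Pr[\text{the stretch is completed with waste at most }\kappa,\text{ and }\nu\notin\mathcal U]\le\delta.\tag{13}$$

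We use the martingale functional central limit theorem [JS03, Theorem VIII.3.33] in the following form. Take arrays of planar martingale differences bounded by constants tending to 0, summed up to stopping times that increase with $u$. Suppose that for each $u$ the summed conditional covariances tend in probability to $u$ times the identity. Then the sums converge in law, as processes in $u$, to standard planar Brownian motion.

Suppose (13) fails along a sequence of examples with $\kappa\to0$. Draw experts $I$ and $I'$ from $x_{t_0}$, independently of each other and of the later losses. Run the paths $X_I$ and $X_{I'}$ until the stretch or the game ends, or until the next round would raise the waste above $\kappa$. Then continue them independently, with fair steps $\pm\varepsilon-\varepsilon^2/2$ of duration $\varepsilon^2$.

For the moment, also begin this continuation as soon as either path falls below a fixed level $-a$. Before the continuation we then have $x_{t_0,I}\le e^ax_{t,I}$, and likewise for $I'$. Summing over those rounds and averaging over $I$ and $I'$ gives

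$$\mathbf E\sum_t\varepsilon|\mu_{t,I}-\hat\mu_t|\le2e^a\kappa,\qquad\mathbf E\sum_t\varepsilon^2\,\mathbf E_t\big[(\ell_{t,I}+\hat\ell_t)(\ell_{t,I'}+\hat\ell_t)\big]\le4e^{2a}\kappa.\tag{14}$$

The increment of $X_I$ in such a round is

$$-\big(\varepsilon+\varepsilon^2/2+O(\varepsilon^3)\big)\ell_{t,I}+\varepsilon\hat\ell_t+O(\varepsilon^2\hat\ell_t^2).$$

Up to error terms, its conditional mean is $-\tau_t/2$, its conditional second moment is $\tau_t$, and its conditional mixed moment with the increment of $X_{I'}$ is 0. The errors are bounded by a constant times $\varepsilon\tau_t$ plus a constant times the summands in (14). So their absolute sums tend to 0 in expectation. The increments are $O(\varepsilon)$, so centering them changes the summed second moments negligibly.

The central limit theorem now shows that the pair of paths converges to $\mathbb W\otimes\mathbb W$. The limiting probability of reaching $-a$ vanishes as $a\to\infty$. Hence the same convergence holds without the cutoff at $-a$.

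Let $\tilde\nu$ be the conditional law of one continued path given the losses. Given the losses, the two paths are independent. So for every bounded continuous $f$, the first two moments of $\int f\,\mathrm d\tilde\nu$ converge to those of the constant $\int f\,\mathrm d\mathbb W$. Thus $\tilde\nu\to\mathbb W$ in probability. But $\tilde\nu=\nu$ whenever the stretch is completed with waste at most $\kappa$. This contradiction proves (13).

A window containing an irregular round is now of one of four kinds.

- It is among the first $B$ windows.
- Its stretch is incomplete. At most two nonempty windows are of this kind.
- Its stretch has waste above $\kappa$. A round lies in at most $B+2$ stretches, so there are at most $(B+2)w/\kappa$ of these.
- The event in (13) occurs. The expected number of these is at most $\delta(1+\mathbf E[\tau])$.

This proves (9).

*Step 5: counting accounts.* The thresholds open at most $1+\delta$ times the right side of (7) in expectation. By (8), the last two dartboards open at most $2\delta(10+80\,\mathbf E[\tau+w])$.

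For the first dartboard, apply (8) to the part of each window from its first irregular round on. These parts contribute at most 170 times the right side of (9), plus $80\,\mathbf E[w]$.

Now fix the losses and consider the rounds of a window before its first irregular round. Apply (R2) to the last of them. With probability at least $1-\delta$, some expert belongs to $P$ and is shallow throughout these rounds, and then the dartboard is not used in them. This event is independent of the darts. By (8), such rounds contribute at most $\delta(10+90\,\mathbf E[\tau]+80\,\mathbf E[w])$ in total.

Adding the four contributions proves the lemma. ■

**Proof of Theorem 5(b).** As before, assume 0/1 losses and a known distribution. Fix $\delta$, take $K\ge1/\delta$ from Lemma 6, and put $\rho=1+C\delta$. Define $\varepsilon$ by

$$\frac1\varepsilon=\frac1{1-\beta}+(1+\delta)\rho d.$$

If $(1+d)(1-\beta)$ is small enough, then $\varepsilon\le1/K$ and $dK\varepsilon\le\delta$. The fees due to waste are then at most $\delta\,\mathbf E\sum_t(g_t+\varepsilon\hat\ell_t^2)$. So Lemma 6 gives

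$$\mathbf E[cost]\le\Big(1+\frac{\rho d\varepsilon^2}2\Big)\,\mathbf E\sum_t\Big(\hat\ell_t+\frac\varepsilon2\hat\ell_t^2\Big)+dK.$$

Each round multiplies Hedge's total weight by $1-\varepsilon\hat\ell_t$. This weight starts at $n$ and ends at no less than $(1-\varepsilon)^m$. Hence

$$\sum_t\Big(\hat\ell_t+\frac\varepsilon2\hat\ell_t^2\Big)\le-\frac1\varepsilon\sum_t\ln(1-\varepsilon\hat\ell_t)\le c_{1-\varepsilon}\,m+\frac{\ln n}\varepsilon.$$

The series $c_{1-\varepsilon}=1+\varepsilon/2+\varepsilon^2/3+\cdots$ shows that $c_{1-\varepsilon}\le1+\delta$, and that

$$c_\beta-c_{1-\varepsilon}\ge\frac{1-\beta-\varepsilon}2\ge\frac{(1+\delta)\rho d\varepsilon^2}2.$$

So the resulting coefficient of $m$ is at most $c_\beta$. The coefficient of $\ln n$ is

$$\frac1\varepsilon+\frac{\rho d\varepsilon}2=\frac1{1-\beta}+(1+O(\delta))\,d.$$

The term $dK$ is negligible for large $n$. Since $\delta$ was arbitrary, this and part (a) give $\gamma\to1$. ■

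## 4 Remaining problems

We have not determined $\gamma(\beta,d)$ outside the limit in Theorem 5(b). It lies between 1 and 2, and it is not always 1.

Our upper bounds for opening charges pass through the minimax theorem. An efficient algorithm with the guarantee of Theorem 5(b), and an explicit rate of convergence, remain to be found.

## References

[AABR09] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *Proc Conference on Learning Theory*, 2009.

[AT18] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *Proc Conference on Learning Theory*, 2018. arXiv:1803.01548.

[AWY08] J. Abernethy, M. Warmuth, and J. Yellin. When random play is optimal against an adversary. In *Proc Conference on Learning Theory*, 2008.

[BGI+23] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *Proc Innovations in Theoretical Computer Science*, 2023. arXiv:2211.02703.

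[BN09] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 3(2–3), 2009.

[Bur99] C. Burch. On-line algorithms for expert advice and task systems. Thesis proposal, 1999.

[Con26] Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.

[Few26] A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J Comp Syst Sci*, 55(1):119–139, 1997.

[GVW10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proc Conference on Learning Theory*, 2010.

[JS03] J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

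[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J of the ACM*, 49(5):616–639, 2002.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J Comp Syst Sci*, 71(3):291–307, 2005.

[SLJ22] M. Shi, X. Lin, and L. Jiao. Power-of-2-arms for bandit learning with switching costs. In *Proc ACM MobiHoc*, 2022.

[Szn91] A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*. Springer, 1991.

[Vov95] V. Vovk. A game of prediction with expert advice. In *Proc ACM Workshop on Computational Learning Theory*, 1995.
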